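# Is Shrinkage Unnecessary for Maximizing the Margin? Unmodified AdaBoost with Small Trees on Noisy Grid Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the maximum margin is small, AdaBoost is only guaranteed to reach about half of it. We show that on noisy grid data it reaches a fraction $1-o(1)$, with no shrinkage or other modification. The predictors have any fixed dimension $d$ and $B$ levels per coordinate. The label probabilities are bounded away from 0 and 1, and each round uses a best tree with at most $d+1$ leaves. For $n$ quantized random predictors, with density bounded above and below and $B^{d-1/2+\epsilon}\le n\le B^d$, the result holds for boosting forever. There the margin is measured on the cells with only one kind of label, among fits that vanish on the cells with both. For distinct design points it holds on a polynomial range of times. An example with stumps shows that the factor $1/2$ cannot be improved in general, even with an exact weak learner.

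## 1 Introduction

What does AdaBoost (Freund and Schapire, 1997) produce if it is never stopped? Jiang (2001) answered this at the observed design points. On distinct points the limit reproduces the labels, and on quantized data it gives the majority label of each nonempty cell. That paper left open what happens away from the data in higher dimensions. The question matters most when the data are sparse, since nearly every future observation then falls in an empty cell.

The natural guess, following Schapire, Freund, Bartlett and Lee (1998), is that AdaBoost finds a combination of maximum margin. If the maximum margin is $\gamma$, however, the best general guarantee is about $\gamma/2$ for small $\gamma$ (Rätsch and Warmuth, 2005). Rudin, Daubechies and Schapire (2004) gave an example where AdaBoost settles at $1/3$ although $\gamma=3/8$. Rudin, Schapire and Daubechies (2007) showed that the guarantee is attained if the weak learner may be suboptimal. The weights need not even approach a cycle (Wang, 2026).

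Margin maximization has therefore been obtained by changing the algorithm, through new step sizes (Breiman, 1999; Rätsch and Warmuth, 2005) or vanishing shrinkage (Zhang and Yu, 2005; Telgarsky, 2013). Statistical analyses of boosting that pass through the maximum margin, such as Liang and Sur (2022), also use small steps.

In this paper we show that, for small trees on noisy grid data, these changes are asymptotically unnecessary. We know of no earlier result of this kind for the unmodified algorithm on a random data model with $d\ge2$.

The reason is the overshoot of the exact line search. It is well known that a step reduces the edge of the chosen hypothesis to zero (see Kivinen and Warmuth, 1999). It also lowers the edges of all similar hypotheses by nearly the same amount. Their negatives then have twice the usual edge, and this recovers the missing factor of two.

Section 3 shows this effect in an exactly solvable case. Section 4 states the main results, Sections 5 and 6 prove them, and Section 7 shows how the conclusion can fail.

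## 2 Framework for Boosting with Repeated Design Points

The data are pairs $(x_i,z_i)$, with $x_i$ in a finite set $\mathbb G$ and $z_i=\pm1$. Let $N_\pm(x)$ count the two labels at $x$. Call $x$ *mixed* if both counts are positive, and *pure*, with label $z(x)$, if exactly one is. We assume that there is a pure point.

The *base system* $H$ consists of $\pm1$ valued functions on $\mathbb G$ and is closed under negation. Except in Section 7, it spans all functions on $\mathbb G$. Put
$$\|F\|=\min\Big\{\sum_h|\beta_h|:\ F=\sum_h\beta_hh\Big\}.$$

AdaBoost starts from $F_0=0$ and sets $F_{t+1}=F_t+\alpha_th_t$, where $\alpha_t\ge0$ and $h_t\in H$ minimize the cost $\sum_ie^{-z_iF_{t+1}(x_i)}$. Ties may be broken in any way. Let $C_t$ be the cost of $F_t$, and let $w_t(i)=e^{-z_iF_t(x_i)}/C_t$. Then $h_t$ maximizes the *edge* $\sum_iw_t(i)z_ih(x_i)$. If $e_t$ is the maximal edge, then
$$\alpha_t=\operatorname{artanh}e_t,\qquad C_{t+1}=C_t\sqrt{1-e_t^2}.$$
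We exclude the trivial case where one hypothesis fits all the data.

With $A_t=\sum_{s<t}\alpha_s$, the *margin* of AdaBoost and the *maximum margin* are
$$\rho_t=\min_{x\text{ pure}}\frac{z(x)F_t(x)}{A_t},\qquad \gamma=\max\Big\{\min_{x\text{ pure}}z(x)F(x):\ \|F\|\le1,\ F=0\text{ at mixed points}\Big\}.\tag{1}$$
Without mixed points these are the usual definitions, and the minimum of $\gamma$ over all labelings is the angular span of Jiang (2001).

Put $V=1/\gamma$. Fix a function $F^*$ with $\|F^*\|=V$ that vanishes at mixed points and has $zF^*\ge1$ at pure points.

We work with the *excess cost*
$$E_t=\sum_x\ell_x(F_t(x)),\qquad \ell_x(u)=N_+e^{-u}+N_-e^{u}-2\sqrt{N_+N_-}\ \ge0 .$$
Let $P_t\le E_t$ be the part due to pure points, and define
$$D_t(G)=E_t^{-1}\sum_iz_ie^{-z_iF_t(x_i)}G(x_i),\qquad g_t=D_t(h_t)=e_tC_t/E_t .$$
The definitions give
$$|D_t(G)|\le g_t\|G\|,\qquad P_t/E_t\le D_t(F^*)\le g_tV,\qquad \rho_tA_t\ge-\log E_t .\tag{2}$$

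**Lemma 1** *(One Step).*

*(i)* $\log(E_t/E_{t+1})\ge\alpha_tg_t/2$.

*(ii) For every $h\in H$,* $\ g_{t+1}\ge g_t-D_t(h)-2g_t\,w_t(h\ne h_t)$.

*(iii) If $g_t\le1/4$, then $g_{t+1}\le3g_t$ and* $\alpha_tg_{t+1}\le(1+4g_t^2)(\alpha_tg_t+\alpha_{t+1}g_{t+1})/2$.

*Proof.* (i) The excess cost of $F_{t+1}-uh_t$ is $C_{t+1}(\cosh u-r)$ for some $r\in[0,1)$. Hence $\log(E_t/E_{t+1})=\int_0^{\alpha_t}f$, where $f(u)=\sinh u/(\cosh u-r)$ and $f(\alpha_t)=g_t$. The ratio $f(u)/u$ is nonincreasing, since it is the product of $\tanh u/u$ and $\cosh u/(\cosh u-r)$. This gives (i).

(ii) The identity $e^{-\alpha_tzh_t}=\cosh\alpha_t\,(1-e_tzh_t)$ gives
$$D_{t+1}(-h)=\frac{E_t\cosh\alpha_t}{E_{t+1}}\,\{g_t-D_t(h)-2g_tw_t(h\ne h_t)\}.\tag{3}$$
The first factor is at least one, and $g_{t+1}\ge0$.

(iii) We have $e_t\le g_t$ and $E_{t+1}\ge E_t-C_te_t^2\ge(1-g_t^2)E_t$. So (3) gives $g_{t+1}\le2g_t(1-g_t^2)^{-3/2}\le3g_t$. The ratios $k_t=\alpha_t/g_t$ satisfy
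$$k_t\le(1-g_t^2)^{-1}E_t/C_t\le(1-g_t^2)^{-2}k_{t+1}.$$
Now use $\alpha_tg_{t+1}\le k_t(g_t^2+g_{t+1}^2)/2$. ∎

Without mixed points, (2) and part (i) give the familiar limiting margin of at least $\gamma/2$. To reach $\gamma$, we need $g_t$ to be about $2\gamma$ on average.

The next lemma is essentially Proposition 10(i) of Jiang (2001).

**Lemma 2** *(Mixed Points Settle). Fix a sample with a mixed point, and let $t\to\infty$. Then $E_t\to0$, $A_t\to\infty$, and $F_t$ converges at each mixed point. The limiting weight of $x$ is proportional to $\sqrt{N_+(x)N_-(x)}$. Moreover $1-P_t/E_t=O(g_t^2E_t)$, and $\limsup\rho_t\le\gamma$.*

*Proof.* The cost is bounded away from zero, so $e_t\to0$. By (2),
$$|\ell_x'(F_t(x))|\le\|1_x\|\,g_tE_t=\|1_x\|\,e_tC_t\to0 .$$
This gives the stated limits. At mixed points $\ell_x\le(\ell_x')^2$, which gives the bound on $1-P_t/E_t$. Finally, resetting $F_t$ to zero at the mixed points changes its norm by $O(1)$, so $\rho_tA_t\le\gamma A_t+O(1)$. ∎

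## 3 Boosting Forever with One Mixed Point

**Proposition 1** *(One Contradictory Pair Suffices). If exactly one point is mixed, then $\rho_t\to\gamma$, whatever the base system.*

*Proof.* Let $x_0$ be the mixed point. Negating hypotheses where needed, write $F^*=\sum\beta_hh$ with $\sum|\beta_h|=V$, using only hypotheses that agree with $h_t$ at $x_0$. Since $F^*(x_0)=0$, we have $\sum\beta_h=0$. Therefore one of these hypotheses satisfies
$$g_t-D_t(h)\ge2\gamma D_t(F^*)\ge2\gamma P_t/E_t .$$
It also satisfies $w_t(h\neq h_t)\le P_t/C_t\to0$. By Lemmas 1(ii) and 2, $g_{t+1}\ge2\gamma-o(1)$ whenever $g_t\le4\gamma$.

If instead $g_t>4\gamma$ and $g_{t+1}<2\gamma$, then $\alpha_{t+1}\le\alpha_t$, because $E_t/C_t$ decreases. In that case
$$\alpha_t(g_t-2\gamma)+\alpha_{t+1}(g_{t+1}-2\gamma)\ge0 .$$
Thus $\sum_{s<t}\alpha_sg_s\ge(2\gamma-o(1))A_t$. Lemma 1(i), (2) and Lemma 2 finish the proof. ∎

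Here all the weight ends up at one point, so every hypothesis is close to $h_t$ or to $-h_t$. On noisy data the weight is spread out, and only trees with nearly the same cuts are close.

## 4 Boosting Trees on Noisy Data

Fix $d\ge1$ and constants $c_0,\epsilon\in(0,1)$. Let $\mathbb G=\{1,\dots,B\}^d$. Let $H$ consist of all $\pm1$ valued decision trees with at most $d+1$ leaves and splits of the form $x_k\ge c_k$. This is the smallest tree size that spans all functions on $\mathbb G$.

From now on $o(1)$ refers to $B\to\infty$, and it is uniform in the time and in the tie-breaking.

The first result concerns the quantized AdaBoost of Jiang (2001, Section 7), with cells so small that many are empty.

**Theorem 1** *(Boosting Forever on Quantized Data). Let $(X_i,Z_i)_1^n$ be i.i.d. Suppose that $X$ has a density on $[0,1]^d$ between $c_0$ and $1/c_0$, and that $c_0\le P(Z=1\mid X)\le1-c_0$. Let $x_i\in\mathbb G$ index the cube of side $1/B$ that contains $X_i$. If*
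$$B^{d-1/2+\epsilon}\le n\le B^d,$$
*then, with probability tending to one,*
$$(1-o(1))\,\gamma\le\liminf_{t\to\infty}\rho_t\le\limsup_{t\to\infty}\rho_t\le\gamma .$$

The second result concerns distinct design points, where $\gamma$ is the ordinary maximum margin. Here $n$ is a nominal sample size, of the same order as the actual one.

**Theorem 2** *(Distinct Design Points). Let $B^{d-1+\epsilon}\le n\le B^d$. Suppose that the points of $\mathbb G$, independently, are absent or are observed once, and that each of the two labels is observed at each point with probability between $c_0n/B^d$ and $n/B^d$. Then, with probability tending to one,*
$$(1-o(1))\,\gamma\le\rho_t\le\gamma\qquad\text{for all }t\text{ with }\ n^2\log^2n\le t\le n^{3-\epsilon}/B^{d-1}.$$

**Remark 1.** Theorem 2 includes the full regular design with independent noisy labels. There the range of times ends at $n^{2+1/d-\epsilon}$.

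**Remark 2.** In Theorem 1, every limit point of $F_t/A_t$ is feasible for the linear program (1) and solves it to within a factor $1-o(1)$. This constrains the fit on all cells, including the empty ones. In particular, no choice of learning rate can improve the limiting margin by a fixed percentage.

## 5 Accounting for the Cost Locally

Moving the cuts of $h_t$ slightly probes only the data near one point. So Lemma 1(ii) doubles a *local* margin, which is small if the weights there are small. We will show that the algorithm cannot lose much by working in such places. This section is deterministic, and assumes only that $\log n\asymp\log B$.

**Corners.** For $c\in\{2,\dots,B\}^d$ let $\Delta G(c)=\sum_{e\in\{0,1\}^d}(-1)^{|e|}G(c-e)$. A tree $h\in H$ has $\Delta h=0$ unless its $d$ splits lie on one path and use all $d$ coordinates. If $\Delta h\ne0$ and the thresholds form the vector $c$, we call $c$ the *corner* of $h$. Then $\Delta h$ equals $\pm2$ at $c$ and vanishes elsewhere.

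Write $h^{c'}$ for the same tree with thresholds $c'$. It equals $\pm2\cdot1\{x\ge c'\}$ plus terms that each ignore at least one coordinate of $c'$. If $U$ vanishes on the faces of $\mathbb G$, then $\Delta U$ sums to zero along every axis-parallel line. Consequently
$$U=\pm\tfrac12\sum_{c'}\Delta U(c')\,h^{c'},\qquad\sum_{c'}\Delta U(c')=0 .\tag{4}$$

**Regions.** Put $\delta=(\log n)^{-d-2}$ and $\omega=\lceil\delta B\rceil$. A *slab* is obtained by restricting one coordinate to $2\omega$ consecutive values. Take the hat functions $(1-|x-1-i\omega|/\omega)_+$ with $i\ge1$ and $1+(i+1)\omega\le B$, and let $\chi_1,\dots,\chi_J$ be their $d$-fold products. Then $J\le\delta^{-d}$, and each $\chi_j$ vanishes on the faces. Also $\sum_j\chi_j\le1$, with equality outside $2d$ boundary slabs.

Define the cost and the cost share of region $j$ by
$$P_j(t)=\sum_{x\text{ pure}}\chi_j(x)\ell_x(F_t(x)),\qquad W_j(t)=P_j(t)/E_t .$$
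Let $G_{s,t}$ be $F_t-F_s$, reset to zero at the mixed points. Write $\operatorname{ave}$ for the average over $\mathbb G$.

**Proposition 2** *(Cost vs Total Step Length). Let $\theta=n^{-c}$ for a fixed $c>0$, and suppose that $V\ge\theta^{-4}$. Suppose that the following hold for all $t_0\le s\le t\le T$.*

*(a) If $g_t\le\gamma\log n$, then every slab has $w_t$-mass $o(1)$, and $\sum_jW_j(t)=1-o(1)$.*

*(b) $B^{d-1}\operatorname{ave}|G|\le\theta^4(V+\|G\|)$ for $G=F^*$ and for $G=G_{s,t}$.*

*(c) $\|G_{s,t}-(F_t-F_s)\|\le1$.*

*Then*
$$\gamma\,(A_T-A_{t_0})\le(1+o(1))\log(E_{t_0}/E_T)+3 .$$

*Proof.* Write $A=A_T-A_{t_0}$ and $M=\frac12\sum_{t_0\le t<T}\alpha_tg_t$. By Lemma 1(i), it suffices to prove the bound with $M$ in place of the logarithm. By (a) and (2), $g_t\ge(1-o(1))\gamma$ throughout.

*Step 1: large edges.* Summing over $K\in\{2,4,8,\dots\}$ gives
$$\sum_KK\gamma\sum_{t:\,g_t>K\gamma}\alpha_t\le4M .$$
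So we can fix $K\le\log n$ whose term is $o(M)$. Call a time $t<T$ *good* if $g_t\le K\gamma$, and *bad* otherwise. Let $A_{\rm bad}$ be the total length of the bad steps. Then
$$K\gamma A_{\rm bad}=o(M).\tag{5}$$
At good times, $g_t$ and $\alpha_t$ are $o(1)$.

*Step 2: local norms.* Put $|G|_j=\frac12\sum_c|\Delta(\chi_jG)(c)|$. The function $\chi_j$ changes by at most $1/\omega$ between neighboring points, so
$$\sum_c|\Delta(\chi_jG)(c)-\chi_j(c)\Delta G(c)|=O\big(\delta^{-1}B^{d-1}\operatorname{ave}|G|\big).$$
Let $a_j(t)=\chi_j(c_t)$ if $h_t$ has a corner $c_t$, and $a_j(t)=0$ otherwise. Then $\sum_ja_j(t)\le1$, and (b) and (c) give
$$|G_{s,t}|_j\le\sum_{s\le r<t}\alpha_ra_j(r)+\theta^3(V+A_t-A_s).\tag{6}$$
In the same way, the numbers $p_j=|F^*|_j/V+\theta^{1/2}$ satisfy $\sum_jp_j\le1+o(1)$.

If $h_t$ has a corner, define its *local edge* by
$$b_t=\tfrac12\max_{|c-c_t|_\infty\le2\omega}\{g_t-D_t(h_t^c)\}\le g_t .$$
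Otherwise put $b_t=0$. For these $c$, the values $D_t(h_t^c)$ lie in an interval of length $2b_t$. When $a_j(t)>0$, these $c$ cover the support of $\Delta(\chi_jG)$. Hence (4) gives
$$|D_t(\chi_jG)|\le g_t|G|_j\ \text{ always},\qquad|D_t(\chi_jG)|\le b_t|G|_j\ \text{ if }a_j(t)>0 .\tag{7}$$
Each of these trees agrees with $h_t$ outside $d$ slabs. So Lemma 1(ii) and (a) give, at good times,
$$2b_t\le g_{t+1}+o(g_t).\tag{8}$$
Finally, convexity of the exponential and the choice of $F^*$ give
$$P_j(s)-P_j(t)\le E_sD_s(\chi_jG_{s,t}),\qquad W_j(t)\le D_t(\chi_jF^*).\tag{9}$$

*Step 3: a region gains only from its own steps.* Starting at the first good time, divide time into *epochs* $[u,v)$. Here $v$ is the first good time with $A_v-A_u\ge\theta V$, or $T$ if there is none. There are at most $1+\gamma A/\theta$ epochs.

We claim that in each epoch $\{P_j(u)-P_j(v)\}/E_u\le R_j$, where
$$R_j=(1+2\theta)\sum_{\rm good}\alpha_ta_j(t)b_t+K\gamma\Big\{\sum_{\rm bad}\alpha_ta_j(t)+2\theta^2V+\theta^3(A_v-A_u)\Big\}\tag{10}$$
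and the sums run over the epoch.

To prove this, lay intervals of lengths $\alpha_ta_j(t)$ end to end, one for each good $t$ in order. Superimpose a lattice of spacing $l=\theta^2V$ with a uniform random shift. Cut the epoch at each $t$ whose interval contains a lattice point. This happens with probability $\alpha_ta_j(t)/l$.

Consider a piece $[t,t')$ that starts at a cut. Its good steps contribute at most $l+1$ to the sum in (6). By (6), (7) and (9),
$$\frac{P_j(t)-P_j(t')}{E_u}\le b_t(l+2\theta^3V)+K\gamma\Big\{\sum_{{\rm bad}\ r\in[t,t')}\alpha_ra_j(r)+\theta^3(A_{t'}-A_t)\Big\}.$$
The initial piece obeys the same bound with $K\gamma$ in place of $b_t$, since $u$ is good. Adding the pieces and averaging over the shift proves the claim.

*Step 4: a bounded potential.* Define
$$y_j(t)=W_j(t)/p_j,\qquad\varphi(y)=\int_0^y(2-1/r)_+\,dr,\qquad\Phi(t)=\sum_jp_j\varphi(y_j(t)).$$
The function $\varphi$ is convex, $\varphi'$ is 4-Lipschitz with values in $[0,2]$, and $0\le\Phi\le2$.

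Fix an epoch and put $m=\frac12\sum_{\rm good}\alpha_tg_t$, so that $m\le K\theta$. Lemma 1(i) gives $E_u/E_v\ge1+m$. Therefore $W_j(v)\ge(1+m)(W_j(u)-R_j)$, and convexity yields
$$\Phi(v)-\Phi(u)\ge\sum_j\varphi'(y_j(u))\,\{mW_j(u)-(1+m)R_j\}.\tag{11}$$
For the first term, (a) gives
$$\sum_j\varphi'(y_j(u))W_j(u)\ge\sum_j\{2W_j(u)-p_j\}\ge1-o(1).\tag{12}$$

For the second term, let $t$ be a good time of the epoch with $a_j(t)>0$. By (7) and (9), $W_j(t)\le b_tp_jV$. Since $A_t-A_u<\theta V$, (6), (7) and (9) also give $W_j(u)\le W_j(t)+2K\theta$. Thus $y_j(u)\le b_t/\gamma+o(1)$. By (8) and the lower bound on $g_{t+1}$,
$$\varphi'(y_j(u))\,b_t\le(2b_t-\gamma)_++o(g_t)\le g_{t+1}-\gamma+o(g_t).\tag{13}$$
The last expression may be taken to be nonnegative at every good time.

Insert (10), (12) and (13) into (11), and sum over the epochs. The terms of (10) containing $\theta^2V$ and $\theta^3$ contribute $O(JK\theta)(1+\gamma A)=o(1+\gamma A)$ in all. The bad steps contribute $o(M)$, by (5). Writing $M_{\rm good}=\frac12\sum_{\rm good}\alpha_tg_t$ for the sum over all good times, we obtain
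$$2\ge M_{\rm good}-\sum_{\rm good}\alpha_tg_{t+1}+\gamma(A-A_{\rm bad})-o(1+\gamma A+M).$$

Now apply Lemma 1(iii). If $t$ is good and $t+1$ is bad, then $\alpha_{t+1}g_{t+1}\le3K\gamma\alpha_{t+1}$. If $t=T-1$ is good, then $\alpha_Tg_T=o(1)$. So, by (5),
$$\sum_{\rm good}\alpha_tg_{t+1}\le2M_{\rm good}+o(1+M).$$
It follows that $\gamma A\le M+2+o(1+\gamma A+M)$, which proves the proposition. ∎

## 6 Consequences of Noisy Labels

It remains to check the conditions of Proposition 2. Noise enters in two ways: it makes the margin small, and it prevents the fits from being large on average.

**Lemma 3** *(The Margin Is Small). In the setting of either theorem, with probability tending to one, $V=O(n)$ and $\gamma=O(n^{-1}\log^dn)$, and every slab contains $O(\delta n)$ observations.*

*Proof.* The slab counts follow from Chernoff's bound. The indicator of a point is a signed sum of at most $2^d$ orthant indicators, so $\|1_x\|\le2^d$. This gives $V=O(n)$.

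The number $n'$ of points observed exactly once is of order $n$ with probability tending to one. In Theorem 1 this follows from the bounded differences inequality, since each observation is alone in its cell with probability bounded below. Condition on the design. The labels of these points are then independent, and each sign has probability at least some $c_1>0$.

Let $\mathcal L$ be the set of their labelings that some $F$ with $\|F\|\le1$ fits with margin $\gamma_0$. Any set of $O(n)$ points has a $\pm1$ coloring whose sum over every axis-parallel box is $O(\log^dn)$ (Nikolov, 2017, proves this with exponent $d-1/2$). Each tree is a signed sum of at most $d+1$ box indicators. So a set $S$ shattered by $\mathcal L$ has $\gamma_0|S|=O(\log^dn)$.

Given $\eta>0$, we can thus choose $\gamma_0=O(n^{-1}\log^dn)$ so that $\mathcal L$ has VC dimension at most $\eta n'$. By Sauer's lemma, $P(\gamma\ge\gamma_0)\le(e/\eta)^{\eta n'}(1-c_1)^{n'}$. This tends to zero for small $\eta$. ∎

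**Lemma 4** *(A Random Subset Controls the Average). Let $\Xi$ contain each point of $\mathbb G$ independently with probability $q$, where $m=qB^d$ is at least a fixed positive power of $B$. Put $\Lambda=(\log B)^{3d+3}$. With probability tending to one, every $F$ satisfies*
$$\operatorname{ave}F_+\le\frac1m\sum_{x\in\Xi}F_+(x)+\frac14\Big(\operatorname{ave}|F|+\frac\Lambda m\|F\|\Big).$$

*Proof.* Let $\zeta(x)=\sigma_x1\{x\in\Xi\}/q$, with independent random signs $\sigma_x$. By homogeneity, symmetrization, the contraction inequality (Ledoux and Talagrand, 1991) and Markov's inequality, it suffices to prove that
$$E\sup\big\{\operatorname{ave}(\zeta F):\ \operatorname{ave}|F|+\Lambda\|F\|/m\le1\big\}\to0 .\tag{14}$$

We use the standard hyperbolic cross decomposition. Bisect $\{1,\dots,B\}$ repeatedly into nearly equal parts. For $0\le a\le\lceil\log_2B\rceil$, let $\Pi_a$ average over the intervals of depth $a$, whose lengths are of order $2^{-a}B$. Put $\Pi_{-1}=0$. The $O(\log^dB)$ operators $\bigotimes_{k}(\Pi_{a_k}-\Pi_{a_k-1})$ sum to the identity. Let $\Pi$ be the sum of those with $2^{a_1+\dots+a_d}\le m/\log^{2d+2}B$. Since $\Pi$ is self-adjoint, the supremum in (14) is at most
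$$\max_x|\Pi\zeta(x)|+\frac m\Lambda\max_{h\in H}\big|\operatorname{ave}\{\zeta\,(h-\Pi h)\}\big| .$$

Each value $\Pi\zeta(x)$ is a signed sum of $O(\log^dB)$ averages of $\zeta$ over boxes. Each of these boxes contains, in expectation, at least a constant times $\log^{2d+2}B$ points of $\Xi$. There are at most $B^{2d}$ boxes. By Bernstein's inequality, the largest absolute average has expectation $O(\log^{-d-1/2}B)$. So the first term has expectation $O(\log^{-1/2}B)$.

Applied to a one-dimensional step, $\Pi_a-\Pi_{a-1}$ gives a bounded function supported on one interval of length $O(2^{-a}B)$. Hence $h-\Pi h$ is a sum of $O(\log^dB)$ bounded functions, each supported on a box with $O(\log^{2d+2}B)$ expected points of $\Xi$. The expected maximum count over all such boxes has the same order. So the second term has expectation $O(\log^{3d+2}B/\Lambda)=o(1)$. ∎

**Proof of Theorem 1.** Keep only the first $N$ observations, where $N$ is an independent Poisson variable with mean $n/2$. With probability tending to one, $N\le n$. The resulting counts $N_\pm(x)$ are independent Poisson variables. So the mixed points contain a set $\Xi$ as in Lemma 4, with
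$$m\asymp n^2/B^d\ge B^{d-1+2\epsilon}.$$

Apply Lemma 4 to $G$ and to $-G$. Every $G$ that vanishes at the mixed points then satisfies $\operatorname{ave}|G|\le\Lambda\|G\|/m$. This proves (b) with $\theta=n^{-\epsilon/(4d)}$, at all times. Lemma 3 gives $V\ge\theta^{-4}$. Lemma 2 gives (c), for a sufficiently large $t_0$ that may depend on the sample and the run.

To check (a), recall that the limiting weights are proportional to $\sqrt{N_+N_-}$. These numbers sum to at least $|\Xi|\ge m/2$. Their sum over a slab is at most the number of pairs of observations that share a cell of the slab. That number has mean $O(\delta m)$ and variance $O(n^2/B^d+n^3/B^{2d})=O(m)$. Every slab is covered by two members of a fixed family of $O(1/\delta)$ slabs. So Chebyshev's inequality shows that, with probability tending to one, every slab has limiting weight $O(\delta)$.

Now let $t\ge t_0$ and $g_t\le\gamma\log n$. After enlarging $t_0$, every slab has $w_t$-mass $o(1)$, and $P_t/E_t=1-o(1)$ by Lemma 2. A pure point $x$ has cost share $|D_t(1_x)|\le2^dg_t$. By Lemma 3, the pure points of any slab therefore have total share
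$$O(\delta n\cdot\gamma\log n)=O(1/\log n).\tag{15}$$
Applied to the boundary slabs, this completes (a).

Proposition 2 and (2) now give, for all large $T$,
$$\gamma(A_T-A_{t_0})\le(1+o(1))(\log E_{t_0}+\rho_TA_T)+3 .$$
Divide by $A_T$ and let $T\to\infty$. The upper bound is part of Lemma 2. ∎

**Proof of Theorem 2.** We may assume that the range of times is nonempty. Let $T$ lie in it, and take $t_0=0$. There are no mixed points, so $E_t=C_t$, $g_t=e_t$, and (c) is trivial. Condition (a) follows as in (15). With probability tending to one, $E_0\le3n$. Below, $\tilde O$ hides powers of $\log n$.

Lemma 1(i), (2) and $\rho_T\le\gamma$ give $\sum_{t<T}\alpha_t(e_t/2-\gamma)\le\log3n$. The steps with $e_t<4\gamma$ have total length at most $5\gamma T$. Each other step contributes at least $\gamma\alpha_t$ to this sum. Hence
$$A_T\le10\gamma T+V\log3n,\qquad\text{and so}\qquad A_T/n=\tilde O(T/n^2).$$

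The negatively labeled points contain a set as in Lemma 4 with $m=c_0n$, and so do the positively labeled points. Apply the lemma to $F$ with the first set, and to $-F$ with the second. Every $F$ with $z_iF(x_i)\ge-\log3n$ for all $i$ then satisfies
$$\operatorname{ave}|F|=\tilde O(1+\|F\|/n).$$
This applies to $F^*$, and also to each $F_t$, because $C_t\le3n$. For the functions in (b) we obtain
$$B^{d-1}\operatorname{ave}|G|=\tilde O(B^{d-1}T/n^2)=\tilde O(n^{1-\epsilon}).$$
By Lemma 3, (b) holds with $\theta=n^{-\epsilon/5}$, and $V\ge\theta^{-4}$.

Proposition 2 and (2) give $\gamma A_T\le(1+o(1))(\log3n+\rho_TA_T)+3$. Since $\alpha_t\ge\gamma$, we have $\gamma A_T\ge\gamma^2T$, which is at least a constant times $\log^2n$. The result follows. ∎

## 7 The Factor One Half Cannot Be Improved in General

The doubling of the edge can also trap AdaBoost in an inferior family of hypotheses. The next result shows that the general guarantee is asymptotically sharp for an exact weak learner. Rudin, Schapire and Daubechies (2007) proved sharpness for a suboptimal one.

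**Proposition 3** *(Trapped at Half the Margin). For every $\eta>0$ there is a separable sample with binary predictors on which AdaBoost, using a best stump in every round, has $\rho_t\le(\frac12+\eta)\gamma$ for all $t\ge1$.*

*Proof.* Take even integers $q$ and $m$, with $q$ large and $m/q$ large. There are $m$ blocks of $q$ points each. The points of block $i$ have label $z_i$, and exactly $m/2+1$ blocks are positive. There are two kinds of $\pm1$ valued predictors.

* The predictor $f_i$ equals $z_i$ on block $i$, and $-z_i$ elsewhere.
* One predictor $u$ agrees with the label at $q-1$ points in each of four consecutive blocks, and at $q/2$ points in every other block. We include all cyclic shifts of this pattern of agreement, across blocks and within blocks.

The stumps are these predictors, their negatives, and the constants. Averaging the predictors of the second kind gives $\gamma\ge4(1-2/q)/m$.

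Let $w_i$ be the weight of block $i$, and put $S=\sum_iz_iw_i$. We show by induction that

* the weights are constant within blocks;
* any two blocks of the same class have weight ratio at most $e^{10/m}$;
* $|S|=2w_i$ for some $i$.

These statements hold initially. They imply that every $w_i$ is $(1+O(1/m))/m$. The edge of $f_i$ is $2w_i-z_iS$. It is largest for a heaviest block of the lighter class, where it equals $(4+O(1/m))/m$. The predictors of the second kind have edges $(4-8/q+O(1/m))/m$, and all other stumps have smaller edges. So such an $f_i$ is chosen, with $\alpha\le5/m$.

The step multiplies the weight of this heaviest block by $e^{-2\alpha}$ relative to the rest of its class. This preserves the bound on the ratios. The new edge of $f_i$ is zero, so $|S|=2w_i$, and the induction is complete.

Thus AdaBoost uses only the $f_i$. Give each class total weight $1/2$, spread uniformly. Under these weights every $f_i$ has edge at most $2/(m-2)$. Hence $\rho_t\le2/(m-2)$ for all $t$, and the result follows. ∎

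## 8 Brief Conclusions

For noisy grid data and exactly optimized trees with $d+1$ leaves, AdaBoost asymptotically maximizes the margin without shrinkage. In the sparse quantized setting of Theorem 1 this remains true forever, because the mixed cells hold the fit in place. The behavior of the unmodified algorithm on empty cells can therefore be studied through the near-solutions of one linear program.

We have not computed the prediction error of those solutions, and a large margin on noisy data does not remove the need for regularization. The proofs also leave open larger or greedily grown trees, unquantized continuous predictors with $d\ge2$, and the limit $t\to\infty$ in Theorem 2. Proposition 3 shows that any extension must use some structure of the data or of the base system.
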